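# THE COST OF FAMILYWISE ERROR CONTROL IN VARIABLE SELECTION FOR MULTIVARIATE NORMAL OUTCOMES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selection methods for multivariate regression gain power from correlated outcomes, but their guarantees depend on assumptions about the coefficients. We give a procedure that converts any selection method into one that controls the familywise error rate for every coefficient vector, in finite samples. We assume normal errors, a known bound on the norm of the correlation matrix of the least squares estimator, and a sample size of at least a multiple of $p_0\log^2p$, for $p_0$ covariates and $p$ coefficients. The error covariance is otherwise unknown. We then find the asymptotic cost of this guarantee, up to an arbitrarily small fraction of the sample, over any class whose least favorable signal consists of $s$ coefficients of $a\sqrt{2\log s}$ standard errors. Consistent selection is possible with error control if and only if it is possible without it and $a>1$. For nonnegative effects, the same holds for finding almost all effects, with $a>1/2$, and we obtain the exact exponent of the number missed. For effects of unknown sign, $a>1/\sqrt2$ suffices, and $a>1/2$ does not.

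*Key words and phrases:* Correlation, familywise error rate, model selection, multiple outcomes, Poincaré inequality, uniform validity.

## 1. Introduction

A study that relates many gene expressions to a few exposures usually ends with a list of associated pairs. The investigator wants the list to be long, and so wants to use the correlation among genes and any structure expected in the effects. The investigator also wants no false entries, even if those expectations are wrong. In this paper we ask how far the two aims are compatible.

Rothman, Levina, and Zhu (2010) and Sofer, Dicker, and Lin (2014) used the correlation through a penalized likelihood with an estimated precision matrix. The latter authors proved selection consistency and oracle efficiency under a minimum signal condition. Hall and Jin (2010) and Ji and Jin (2012) gave sharp results for correlated statistics with sparse means. When all outcomes share the same covariates, however, generalized and ordinary least squares coincide in the full model. The gain therefore rests on assumptions about the coefficients, and oracle properties are not uniform in the coefficients (Leeb and Pötscher (2008)).

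The procedures of Holm (1979) and Westfall and Young (1993) need no such assumptions, but they rank by marginal statistics. Meinshausen, Maathuis, and Bühlmann (2011) and Gao and Stoev (2020) studied the limits of such thresholding. Rosset et al. (2022) and Dubey and Huo (2026) derived optimal procedures for exchangeable hypotheses. Sample splitting (Wasserman and Roeder (2009)) accommodates any selection method, but it needs one sample for selection and another for testing. Sengupta and Janson (2024) used sparsity to gain power for a single coefficient without relying on it for validity. We know of no result that gives the cost of uniform error control for a general class of coefficients.

We show, for normal errors and under conditions (C1)–(C4) below, that selection and error control are separate requirements. For consistent selection, and for finding almost all of a set of nonnegative effects, the sample size needed is the larger of two sample sizes and not their sum. The first is needed to select well when the assumptions are trusted. The second depends only on the number and standardized size of the nonzero coefficients. It does not involve the number of zero coefficients, the arrangement of the nonzero ones, or the pattern of correlation.

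We borrow several ideas. The conditioning statistic is that of Fithian and Lei (2022). Counting mirror images of selections comes from knockoffs (Barber and Candès (2015); Janson and Su (2016)). Selection frequencies under perturbation appear in Meinshausen and Bühlmann (2010), and their Lipschitz property in Cohen, Rosenfeld, and Kolter (2019). The new step is to use an inequality of Poincaré type to show that counts made at the observed data control the errors of an arbitrary method.

Section 2 gives the model and Section 3 the procedure. Section 4 contains the main results, and Section 5 treats consistent selection with an unrestricted covariance. Examples are in Section 6 and a discussion in Section 7. Proofs are in the Appendix.

## 2. The Model

For $n$ subjects with $m$ outcomes and $p_0$ covariates, let
$$\mathbf Y=\mathbf X\mathbf B+\mathbf E. \tag{2.1}$$
Here $\mathbf X$ is a fixed $n\times p_0$ matrix of rank $p_0$, and the rows of $\mathbf E$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown. Put $\beta=\mathrm{vec}(\mathbf B)$, $p=mp_0\ge2$ and $A=\{j:\beta_j\ne0\}$. Both $m$ and $p$ may greatly exceed $n$.

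The least squares estimator is $\hat\beta\sim N(\beta,V)$, with $V=\Sigma\otimes(\mathbf X^T\mathbf X)^{-1}$. Let $\sigma_j^2=V_{jj}$ and $D=\mathrm{diag}(\sigma_j)$. Then
$$z=D^{-1}\hat\beta\sim N(\mu,R),\qquad \mu=D^{-1}\beta,\qquad R=D^{-1}VD^{-1}.$$

Projecting $\mathbf Y$ on an orthonormal basis of the orthogonal complement of the columns of $\mathbf X$ gives $\nu=n-p_0$ *residual vectors*. They are independent $N(0,\Sigma)$ and independent of $\hat\beta$. If $p_0$ of them form the rows of $\mathbf E_0$, then $\xi=\mathrm{vec}\{(\mathbf X^T\mathbf X)^{-1/2}\mathbf E_0\}$ is exactly $N(0,V)$. We call $\xi$ a *noise copy*, and reserve some residual vectors for making independent copies.

A *selector* $S$ is a measurable map from coefficient estimates to subsets of $\{1,\ldots,p\}$. It may depend on $\mathbf X$, on the unreserved residual vectors and on external randomization. Penalized likelihood with a working or estimated precision matrix is an example. The familywise error rate of a reported set $\hat A$ is $P(\hat A\not\subset A)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

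## 3. A Selection Procedure with Error Control

The inputs are a selector $S$, a level $\alpha\in(0,1)$, a noise scale $\tau>0$, and an upper bound $\kappa$ for the largest eigenvalue of $R$. Put
$$\lambda=1+\sqrt{2\log(4p/\alpha)},\qquad r=19+2\sqrt{2\log(63\kappa/\alpha)}.$$
The margin $r$ does not depend on $p$.

### 3.1. Selection scores

Holding $S$ fixed, define
$$F_j(x)=\tau\Phi^{-1}\big[P\{j\in S(Dx+\tau\xi)\}\big],\qquad \xi\sim N(0,V).$$
Thus $F_j(z)\ge0$ when $j$ is selected in at least half of the perturbations of the data. Let
$$x^{j\to v}=x+(v-x_j)Re_j,$$
where $e_j$ is the $j$th coordinate vector. The line $\{z^{j\to v}:v\in\mathbb R\}$ is independent of $z_j$. If $\beta_j=0$, the position $z_j$ on this line is standard normal. The score $F_j(z^{j\to b})$ measures whether $j$ would have been selected at position $b$.

### 3.2. Estimation of the scores

The direction $Re_j$ cannot in general be estimated accurately when $m>n$, but the perturbed data can be simulated. Let $H_0$, $J$ and $H$ be sufficiently large multiples of $\log^2p$, $\log p$ and $\log p$, with multipliers depending only on $(\alpha,\kappa,\tau)$.

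Let $\hat\sigma_j^2$ be the mean square of the $j$th coordinates of $H_0$ noise copies. Let $b_j$ be the integer nearest to $\hat\beta_j/\hat\sigma_j$. Form $J$ further batches, each consisting of copies $\xi_0,\ldots,\xi_H$. For each $j$ with $|b_j|\le\lambda+r$, each integer $|b|\le\lambda$ and each batch, put
$$y=(\xi_{1j},\ldots,\xi_{Hj})^T,\qquad t=\xi_{0j}+(\hat\sigma_jb-\hat\beta_j)/\tau .$$
Choose a unit vector $c=c(y,t)$ with $c^Ty=t$, or a fixed unit vector if $|t|>\|y\|$. Record whether
$$j\in S\Big(\hat\beta+\tau\sum_{h=1}^Hc_h\xi_h\Big). \tag{3.1}$$
Let $\hat F_{jb}$ be $\tau\Phi^{-1}$ of the proportion of batches in which (3.1) holds. The same batches serve for all $(j,b)$. The calculation uses $O(p_0\log^2p)$ residual vectors and $O(p\log^{3/2}p)$ calls to $S$.

### 3.3. The two-stage procedure

*Stage 1.* For integers $|u|\le|b|\le\lambda$, compute a count and a tolerance,
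$$N(b,u)=\#\{k:|b_k-u|\le r,\ \hat F_{kb}\ge-r\},\qquad T(b,u)=\frac{\alpha}{10}\exp\Big(\frac{b^2-u^2}{2}-3|b|\Big).$$

*Stage 2.* Include $j$ in $\hat A$ if $|b_j|>\lambda$. Otherwise include it if $\hat F_{jb_j}\ge-2$ and $N(b_j,u)\le T(b_j,u)$ for some integer $|u|\le|b_j|$.

The count $N(b,u)$ is of coefficients that lie near $u$ and would nearly be selected at $b$. A null coefficient is about $e^{(b^2-u^2)/2}$ times as likely to lie at $u$ as at $b$. A small count is therefore evidence that the selections at $b$ are not null.

## 4. Results When the Correlation Matrix Has Bounded Norm

The asymptotic statements concern a sequence $\mathcal B=\mathcal B_n$ of sets of pairs $(\beta,\Sigma)$. We use the following conditions, with $\kappa$ and $a>0$ fixed.

(C1) The largest eigenvalue of $R$ is at most $\kappa$.

(C2) $p_0\log^2p/n\to0$.

(C3) Every pair in $\mathcal B$ satisfies (C1), $|A|\le s$, and $|\mu_j|\ge a\sqrt{2\log s}$ for $j\in A$, where $s\le p$ and $s\to\infty$.

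(C4) Some pair in $\mathcal B$ has $|A|=s$ and $|\mu_j|=a\sqrt{2\log s}$ for all $j\in A$.

Condition (C1) follows from the eigenvalue condition of Sofer, Dicker, and Lin (2014). No sparsity of $\Sigma$ or $\Sigma^{-1}$ is needed. Condition (C4) says that the bounds in (C3) are attained, and it is used only for necessity. The set $\mathcal B$ is otherwise arbitrary, so the effects may be isolated, clustered or grouped.

### 4.1. Finite sample properties

Let $\|x\|_R^2=x^TR^{-1}x$. The first lemma bounds the number of null lines along which a Lipschitz function varies appreciably. The bound is free of $p$.

**Lemma 1.** *Suppose* (C1) *holds, $g$ is $1$-Lipschitz for $\|\cdot\|_R$, and $y,d\ge0$. Let $O_j$ be the event that $v\mapsto g(z^{j\to v})$ takes two values on $[-y,y]$ that differ by at least $2d+1$. Then $O_j$ is independent of $z_j$, it is empty if $y\le d$, and*
$$\sum_{j\notin A}P(O_j)\le2\pi\kappa\,e^{(y-d)^2/2}.$$

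**Theorem 1** (Error control). *There is $C_0=C_0(\alpha,\kappa,\tau)$ such that, if $n\ge C_0p_0\log^2p$, then $P(\hat A\not\subset A)\le\alpha$ for every selector, every $\beta\in\mathbb R^p$, and every $\Sigma$ satisfying* (C1).

To describe what is lost, let $M=\#\{k\in A:|z_k|\le r+1\}$. This is the number of true effects whose statistics look null. Define
$$W=\Big\{j\in A:\ \min_{k\in A}|z_j+z_k|\le r+2\ \text{ and }\ M>\frac{\alpha}{500}e^{z_j^2/2-4|z_j|}\Big\}. \tag{4.1}$$
The set $W$ involves neither the selector nor the null coefficients.

**Theorem 2** (Power). *In the setting of Theorem 1, fix $K\ge0$. Let $\eta$ be the probability that $S(\hat\beta+\tau\xi)$ contains a null index or omits more than $K$ members of $A$, where $\xi$ is an independent noise copy. For every $\epsilon>0$ there is $C_1=C_1(\alpha,\kappa,\tau,\epsilon)$ such that*
$$P\big(|A\setminus\hat A|\le4K+|W|\big)\ge1-\epsilon-C_1\eta-\frac{\alpha}{4p}.$$

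The selector is evaluated at covariance $(1+\tau^2)V$, which for small $\tau$ amounts to a slightly smaller sample. The second inequality in (4.1) is, to first order, the failure of a Bonferroni test with multiplicity $M$ in place of $p$ or $|A|$.

### 4.2. Lower bounds

**Theorem 3.** *Suppose* (C1) *holds, $|A|=s\to\infty$, and $|\mu_j|=a\sqrt{2\log s}$ on $A$. Let $\tilde A$ be any procedure, possibly randomized and using $\Sigma$, whose familywise error rate at this $\Sigma$ is at most $\alpha$ for all coefficient vectors.*

(a) *If $a<1$, then for every $\epsilon>0$,*
$$\liminf P\big(|A\setminus\tilde A|\ge s^{1-(2a-1)_+^2-\epsilon}\big)\ge1-\alpha .$$

(b) *If $a<1/2$, then $\limsup E|A\cap\tilde A|/s\le\alpha$.*

(c) *If $R=I$, $p=s$, and the signs of the $\mu_j$ are drawn independently and uniformly, then the conclusion of* (b) *holds for $a<1/\sqrt3$.*

Parts (a) and (b) hold for every support, even for a procedure designed for the true $\beta$.

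### 4.3. The exact cost of error control

For $0<\gamma<1$, the *$\gamma$-experiment* provides an estimate with law $N(\beta,V/\gamma)$ and $\lfloor\gamma\nu\rfloor$ residual vectors. It represents a fraction $\gamma$ of the sample.

Consider a goal for the number of missed effects, such as $0$, $o(s)$ or at most $s^e$. The goal is *attainable* if, for some fixed $\gamma<1$, a sequence of procedures in the $\gamma$-experiment meets it and makes no false selection, with probability tending to one uniformly over $\mathcal B$. It is *attainable with error control* if, in addition, the familywise error rate tends to zero uniformly over all $\beta\in\mathbb R^p$ and all $\Sigma$ satisfying (C1). Let $e_0$ and $e_c$ be the infima of the $e\ge0$ for which missing at most $s^e$ effects is attainable, and attainable with error control, respectively.

**Theorem 4.** *Suppose* (C2)–(C4) *hold.*

(a) (*Consistent selection*) *Missing no effects is attainable with error control if and only if it is attainable and $a>1$.*

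(b) (*Nonnegative effects*) *Suppose $\beta\ge0$ throughout $\mathcal B$. Missing $o(s)$ effects is attainable with error control if and only if it is attainable and $a>1/2$. Moreover,*
$$e_c=\max\{e_0,\ 1-(2a-1)_+^2\}. \tag{4.2}$$

(c) (*Arbitrary signs*) *Suppose $1/\sqrt2<a\le1$. If missing $o(s)$ effects is attainable, it is attainable with error control. Moreover,*
$$\max\{e_0,\ 1-(2a-1)^2\}\le e_c\le\max\{e_0,\ 1-(a-\sqrt{1-a^2})^2\}.$$

The exponent $e_0$ may be very hard to compute for a given $\mathcal B$, and the proof of (4.2) does not require it. Part (b) holds equally when each coefficient has its own prespecified direction. Some restriction on signs is necessary. For the class of all sign patterns in Theorem 3(c), selecting everything is perfect, yet missing $o(s)$ effects with error control is impossible for $a<1/\sqrt3$.

## 5. Results When the Covariance Is Unrestricted

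Condition (C1) excludes a fixed exchangeable correlation among a growing number of outcomes. For consistent selection, a simpler procedure removes this restriction.

Take $B\ge5$ noise copies and put $t_j=\hat\beta_j/(B^{-1}\sum_h\xi_{hj}^2)^{1/2}$. Suppose the sets $S(\hat\beta+\tau\xi_h)$, $h=1,\ldots,B$, coincide, and each of their members is significant in the unadjusted two-sided $t_B$ test at level $\alpha$. Then let $\check A$ be their common value. Otherwise let $\check A=\emptyset$.

**Theorem 5.** *Let $d=\tau\Phi^{-1}(1-B^{-1/2})$.*

(a) *For every selector, every $\beta$ and every positive definite $\Sigma$,*
$$P(\check A\not\subset A)\le\alpha+(1-B^{-1/2})^{B-1}+2\Phi(-d).$$
*The right side tends to $\alpha$ as $B\to\infty$.*

(b) *Suppose $|A|\le s\to\infty$ and $|\mu_j|\ge a\sqrt{2\log s}$ on $A$, with $a>1$. If $B\to\infty$ and $B\,P\{S(\hat\beta+\tau\xi)\ne A\}\to0$, then $P(\check A=A)\to1$.*

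Reporting a model only when it is stable is an idea from differential privacy (Dwork and Lei (2009); Thakurta and Smith (2013)). Zhao, Witten, and Shojaie (2021) justified unadjusted inference under conditions that make the Lasso model essentially deterministic. Here isoperimetry gives that property for every $\beta$.

## 6. Examples

Let $p_0=1$, suppose (C2) holds, and suppose there are at most $s\to\infty$ effects, all positive.

First let $\Sigma_{jk}=\rho^{|j-k|}$ with $0<\rho<1$, and suppose the effects are at nonadjacent interior positions. The score $(R^{-1}z)_j/\sqrt{(R^{-1})_{jj}}$ has unit variance. Its mean is nonpositive for $j\notin A$ and equals $\sqrt\omega\,\mu_j$ for $j\in A$, where $\omega=(1+\rho^2)/(1-\rho^2)$. Take as selector the rule that thresholds this score at $\sqrt{2\log p}$ standard deviations. By the sufficiency part of Theorem 4(b), almost all effects can be found with error control when, for some $\epsilon>0$,
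$$\min_{j\in A}\mu_j\ge(1+\epsilon)\max\Big\{\sqrt{\frac{2\log p}{\omega}},\ \sqrt{\frac{\log s}{2}}\Big\}. \tag{6.1}$$
The Bonferroni procedure needs $\sqrt{2\log p}$. The sample size is thus reduced by a factor of essentially $\min(\omega,\,4\log p/\log s)$. Errors remain controlled if the effects are dense, weak or negative, or if the autoregressive model is wrong, provided (C1) holds.

Next let $\Sigma=I$, and suppose the outcomes form known groups of size $L$, each affected entirely or not at all. Thresholding group sums gives (6.1) with $\omega=L$. Errors for individual coefficients remain controlled when groups are only partly affected.

## 7. Discussion

Under our conditions, the gain from a precision matrix or any other structural assumption survives uniform error control, down to a floor set by the true effects alone. The floor is $\sqrt{2\log s}$ standard errors for consistent selection. It is half of that for finding almost all effects of known direction.

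For partial recovery with unknown signs our bounds do not match. The smallest threshold for $a$ that works for all classes lies between $1/\sqrt3$ and $1/\sqrt2$, and we have not determined it. Normality and $p_0<n$ are used throughout. The constants in Section 3 were chosen to simplify the proofs and are too large for routine use. We report no numerical study.

## Appendix: Proofs

In A.1–A.4 and A.7 we condition on the auxiliary data used by $S$, so that $S$ is deterministic. The bounds are then averaged.

For a measurable set $C$, the function $x\mapsto\tau\Phi^{-1}\{P(x+\tau D^{-1}\xi\in C)\}$ is $1$-Lipschitz for $\|\cdot\|_R$, or is identically $\pm\infty$. This is the Neyman–Pearson lemma for two normal shifts. An infinite $F_j$ may be replaced by a constant beyond all the thresholds used below. The maps $x\mapsto x_j$ and $x\mapsto x^{j\to b}$ are also $1$-Lipschitz, the latter being an orthogonal projection for $\|\cdot\|_R$. Also $\|Re_j\|_R=1$.

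For standard normal $Z$, we have $P(|Z-u|\le y)=e^{-u^2/2}\int_{-y}^y\cosh(uv)\phi(v)\,dv$. Hence
$$e^{-u^2/2}\le\frac{P(|Z-u|\le y)}{P(|Z|\le y)}\le e^{-u^2/2+y|u|}. \tag{A.1}$$

### A.1. Proof of Lemma 1

The function $h_j(v)=g(z^{j\to v})$ is $1$-Lipschitz and depends only on $z^{j\to0}$. This gives the first two claims.

Let $x=y-d>0$. On $O_j$, moving the two points into $[-x,x]$ changes each value by at most $d$, so $\int_{-x}^x|h_j'|\ge1$. Since $x^2-v^2\ge(x-|v|)^2$ on this interval, $\int_{-x}^x1/\phi\le2\pi e^{x^2/2}$. By the Cauchy–Schwarz inequality,
$$1_{O_j}\le2\pi e^{x^2/2}\int h_j'(v)^2\phi(v)\,dv .$$
For $j\notin A$, the integral has expectation $E\{e_j^TR\nabla g(z)\}^2$. The Lipschitz condition gives $\nabla g^TR\nabla g\le1$ almost everywhere. Therefore $\sum_j(e_j^TR\nabla g)^2=\nabla g^TR^2\nabla g\le\kappa$, and summing completes the proof. $\square$

### A.2. Accuracy of the estimated scores

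**Lemma 2.** *With probability at least $1-\alpha/(4p)$, the following hold.*

(E1) *For every $j$, either $|b_j-z_j|\le1$, or both $|b_j|$ and $|z_j|$ exceed $\lambda+r$.*

(E2) *For every computed $\hat F_{jb}$ and for $x\in\{2,r\}$,*
$$F_j(z^{j\to b})\ge1-x\ \Longrightarrow\ \hat F_{jb}\ge-x\ \Longrightarrow\ F_j(z^{j\to b})\ge-1-x.$$

*Proof.* We allow failure probability $\alpha/(12p)$ in each of three steps.

First, $\lambda^2=O(\log p)$. Chi-square tail bounds with $H_0$ of order $\log^2p$ give $|\hat\sigma_j/\sigma_j-1|\le1/\{4(\lambda+r+1)\}$ for all $j$. This implies (E1). It also shows that $b'=b\hat\sigma_j/\sigma_j$ satisfies $|b'-b|\le1/4$ for $|b|\le\lambda$.

Second, condition on $\hat\beta$ and the $\hat\sigma_j$, and fix $(j,b)$. Write $\xi_h=\xi_{hj}Ve_j/V_{jj}+\xi_h^\perp$. The $\xi_h^\perp$ are independent, identically distributed, centered normal vectors, and they are independent of all the $j$th coordinates. The unit vector $c$ depends only on those coordinates. Hence
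$$\xi^*=\xi_{0j}Ve_j/V_{jj}+\sum_{h=1}^Hc_h\xi_h^\perp\sim N(0,V).$$
The indicators of $j\in S(Dz^{j\to b'}+\tau\xi^*)$ are independent across batches, with mean $\Phi\{F_j(z^{j\to b'})/\tau\}$. Let $\epsilon_0$ be the least of the four numbers $|\Phi\{(-x\pm1/2)/\tau\}-\Phi(-x/\tau)|$, $x\in\{2,r\}$. There are at most $p(2\lambda+1)$ pairs $(j,b)$. By Hoeffding's inequality, with $J$ of order $\log p$, all the proportions are within $\epsilon_0$ of their means.

Third, if $|t|\le\|y\|$, the argument of $S$ in (3.1) equals $Dz^{j\to b'}+\tau\xi^*$. We have $|t|/\sigma_j\le|\xi_{0j}|/\sigma_j+(2\lambda+r+2)/\tau$, while $\|y\|^2/\sigma_j^2\sim\chi^2_H$. If $H$ is a large enough multiple of $\log p$, a union bound gives $|t|\le\|y\|$ for all $(j,b)$ and all batches.

Finally $|F_j(z^{j\to b'})-F_j(z^{j\to b})|\le1/4$, and (E2) follows. $\square$

### A.3. Proof of Theorem 1

Choose $C_0$ so that the required residual vectors exist. Under (E1), $|b_j|>\lambda$ implies $|z_j|>\lambda-1$. The probability that some null $j$ has $|z_j|>\lambda-1$ is at most $pe^{-(\lambda-1)^2/2}=\alpha/4$.

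Fix integers $|u|\le|b|\le\lambda$, and put $N=\lfloor T(b,u)\rfloor$. Define
$$G_k(x)=\min\{F_k(x^{k\to b})+3,\ 1-|x_k-u|\}.$$
Let $g(x)$ be the $(N+1)$th largest of the $G_k(x)$, with $g\equiv-r$ if $N\ge p$. Then $g$ is $1$-Lipschitz.

Suppose (E1) and (E2) hold. If $G_k(z)\ge4-r$, then $F_k(z^{k\to b})\ge1-r$ and $|z_k-u|\le r-3$, so $k$ is counted in $N(b,u)$. Consequently, if $j$ is selected through $(b,u)$, then
$$|z_j-b|\le1,\qquad F_j(z^{j\to b})\ge-3,\qquad g(z)<4-r. \tag{A.2}$$
We bound the expected number of null $j$ satisfying (A.2). Let $Q_j$ be the event that $F_j(z^{j\to b})\ge-3$ and $g(z^{j\to v})<0$ for all $|v-u|\le1$. It is independent of $z_j$.

*Case 1: $Q_j$ occurs.* On $Q_j\cap\{|z_j-u|\le1\}$ we have $G_j(z)\ge0>g(z)$. This can hold for at most $N$ indices at once. Therefore
$$P(|Z-u|\le1)\sum_{j\notin A}P(Q_j)\le N.$$
By (A.1), this case contributes at most
$$P(|Z-b|\le1)\sum_{j\notin A}P(Q_j)\le Ne^{-(b^2-u^2)/2+|b|}\le\frac{\alpha}{10}e^{-2|b|}.$$

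*Case 2: (A.2) holds and $Q_j$ fails.* Then $g(z^{j\to v})\ge0$ for some $|v-u|\le1$, while $g(z)<4-r$. Both $v$ and $z_j$ lie in $[-|b|-1,|b|+1]$. Apply Lemma 1 with $y=|b|+1$ and $2d+1=r-4$. Here $y-d=|b|-\ell$, where
$$\ell=(r-7)/2=6+\sqrt{2\log(63\kappa/\alpha)}.$$
The case is empty unless $|b|>\ell$. When $|b|>\ell$, it contributes at most
$$e^{-b^2/2+|b|}\,2\pi\kappa e^{(|b|-\ell)^2/2}\le2\pi\kappa e^{|b|-|b|\ell/2}\le2\pi\kappa e^{-2|b|-(\ell-6)^2/2}\le\frac{\alpha}{10}e^{-2|b|}.$$

Now $\sum_{b\in\mathbb Z}(2|b|+1)e^{-2|b|}<2.1$. Summing over $(b,u)$ and using Lemma 2, the familywise error rate is at most $0.42\alpha+\alpha/4+\alpha/(4p)\le\alpha$. $\square$

### A.4. Proof of Theorem 2

*Step 1: few true effects have negative scores.* With probability at least $1-4\eta$, the conditional probability given $z$ that $S(\hat\beta+\tau\xi)$ omits more than $K$ effects is at most $1/4$. In that case, take $j\in A$ with $F_j(z)<0$. With conditional probability above $1/4$, $j$ is omitted and at most $K$ effects are omitted in all. Summing over $j$ shows that there are at most $4K$ such indices.

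*Step 2: null indices contribute little to the counts.* We may assume that a null index exists. The function $g_0=\max_{k\notin A}F_k$ is $1$-Lipschitz. Let $t>0$ and $L=2t+3r+4$. If $g_0(z)>-L$, the conditional probability that $S(\hat\beta+\tau\xi)$ contains a null index exceeds $\Phi(-L/\tau)$. Hence
$$P\{g_0(z)>-L\}\le\eta/\Phi(-L/\tau).$$

Suppose $g_0(z)\le-L$ and (E1), (E2) hold. A null $k$ counted in $N(b,u)$ has $|z_k-u|\le r+1$ and $g_0(z^{k\to b})\ge-r-1$. Thus the event $O_k$ of Lemma 1 occurs for $g_0$, with $y=|b|+r+1$ and $d=t+r+1$.

Let $N_0(b,u)$ be the number of null $k$ for which $O_k$ occurs and $|z_k-u|\le r+1$. It is zero if $|b|\le t$. For $|b|>t$, Lemma 1 and (A.1) give
$$EN_0(b,u)\le2\pi\kappa\exp\Big\{\frac{b^2-u^2}{2}+(r+1)|b|-\frac{t|b|}{2}\Big\}.$$
By Markov's inequality, the probability that $N_0(b,u)>T(b,u)/2$ for some $(b,u)$ is at most
$$\frac{40\pi\kappa}{\alpha}\sum_{|b|>t}(2|b|+1)e^{(r+4-t/2)|b|}.$$
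Choose $t=t(\alpha,\kappa,\epsilon)$ to make this at most $\epsilon$.

*Step 3: conclusion.* Work on the intersection of the favorable events above and that of Lemma 2. Let $j\in A\setminus W$ have $F_j(z)\ge0$. If $|b_j|>\lambda$, it is selected. Otherwise $|b_j-z_j|\le1$, so $F_j(z^{j\to b_j})\ge-1$ and $\hat F_{jb_j}\ge-2$. It remains to find $u$ for which at most $T(b_j,u)/2$ true effects are counted.

If $|z_j+z_k|>r+2$ for all $k\in A$, take $u=-b_j$. No true effect is then counted. Otherwise the second inequality in (4.1) fails, and we take $u=0$. At most $M$ true effects are counted. Since $b_j^2/2-3|b_j|\ge z_j^2/2-4|z_j|-3$ and $20e^3<500$, we have $M\le T(b_j,0)/2$.

Thus $j\in\hat A$, and the theorem holds with $C_1=4+1/\Phi(-L/\tau)$. $\square$

### A.5. Proof of Theorem 3

*Step 1: reduction to independent statistics.* We use the restricted invertibility theorem in the form of Spielman and Srivastava (2012). For $0<\delta<1$, an $s\times s$ correlation matrix of norm at most $\kappa$ has a principal submatrix of order at least $\lfloor\delta^2s/\kappa\rfloor$ whose least eigenvalue is at least $(1-\delta)^2$. Let $G\subset A$ index such a submatrix of $R$, and put $q=|G|$.

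For $\theta\in\mathbb R^G$, let $\mu(\theta)=\mu+R_{\cdot G}R_{GG}^{-1}(\theta-\mu_G)$. Its coordinates in $G$ equal $\theta$. From $x\sim N(\theta,(1-\delta)^2I)$ we can simulate $z\sim N(\mu(\theta),R)$ without knowing $\theta$. Add independent normal noise with covariance $R_{GG}-(1-\delta)^2I$ to obtain $z_G$. Then draw $z-R_{\cdot G}R_{GG}^{-1}z_G$, which is independent of $z_G$ and has a law free of $\theta$. The residual vectors can be simulated too.

Thus $\tilde A\cap G$ yields a procedure for $q$ independent statistics with familywise error rate at most $\alpha$. After rescaling and changing signs, the statistics are $x_j\sim N(\theta_j,1)$. The true parameter is $\theta_j=h$ for all $j$, where $h=\{a'+o(1)\}\sqrt{2\log q}$ and $a'=a/(1-\delta)$. Call its law $P_1$. Take $\delta$ small enough that $a'<1$, and that $a'<1/2$ if $a<1/2$.

*Step 2: hiding null coefficients.* This is the sparse mixture calculation of Ingster (1997) and Donoho and Jin (2004), with nulls and signals exchanged. Let $P_*$ be the law when each $\theta_j$ is independently set to zero with probability $\pi_0=q^{\zeta-1}$, where $0<\zeta<1$. Put $l(x)=e^{h^2/2-hx}$.

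For $1<k\le2$ and $y\ge-1$, we have $(\sqrt{1+y}-1)^2\le|y|^k$. Taking $y=\pi_0(l-1)$, the squared Hellinger distance between $P_*$ and $P_1$ is at most
$$q\pi_0^kE_1|l-1|^k\le2q\pi_0^kE_1l^k=q^{1+k(\zeta-1)+k(k-1)a'^2+o(1)}.$$
If $a'>1/2$, take $k=1/a'$; the bound tends to zero for $\zeta<(1-a')^2$. If $a'<1/2$, take $k=2$; it tends to zero for $\zeta<1/4$. So for any $0<w<\min(1-a',1/2)$, we can choose $\zeta>w^2$ such that the total variation distance tends to zero.

*Step 3: small statistics cannot be selected.* Call $j$ *low* if $x_j\le x_0=w\sqrt{2\log q}$. Under $P_*$ the $\theta_j$ are independent given the data. A low index is null with conditional probability at least $\frac12\min\{1,\pi_0l(x_0)\}$, and
$$\pi_0l(x_0)=q^{\zeta-1+a'^2-2a'w+o(1)}.$$
Let $K=q^{1-(a'-w)^2-\epsilon'}$, where $0<\epsilon'<\zeta-w^2$ is small enough that $K\to\infty$. Then $K\pi_0l(x_0)\to\infty$. If at least $K$ low indices are selected, the conditional probability of a false selection therefore tends to one, uniformly in the data. Error control forces the probability of selecting at least $K$ low indices to be at most $\alpha+o(1)$ under $P_*$, and hence under $P_1$.

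If $a\ge1/2$, then $w<a'$. Under $P_1$ the number of low indices is binomial with mean $q^{1-(a'-w)^2+o(1)}$, which is of larger order than $K$. Taking $w$ near $1-a'$ and $\delta$ small proves (a) in this case.

If $a<1/2$, take $a'<w<1/2$. All but $o_P(q)$ indices are low, and $K=o(q)$. With probability at least $1-\alpha-o(1)$, only $o(q)$ members of $G$ are selected. This completes (a).

For (b), suppose $E|A\cap\tilde A|/s\ge\alpha+2\epsilon$ along a subsequence. Then at least $\epsilon s$ indices have selection probability at least $\alpha+\epsilon$. Choosing $G$ among them contradicts the preceding paragraph.

For (c) no reduction is needed, so $q=s$ and $a'=a$. The ratio of the null density to the signal density is now $l(x)=e^{h^2/2}/\cosh(hx)$. Since $l\le e^{h^2/2}$ and $E_1l=1$, we have $E_1l^2\le q^{a^2}$. Step 2 with $k=2$ then permits any $\zeta<(1-a^2)/2$. Since $l(x)\ge e^{h^2/2-h|x|}$, Step 3 applies with $|x_j|\le x_0$ defining low indices. If $a^2<1/3$ we can choose $a<w<\sqrt\zeta$, and all but $o_P(q)$ indices are low. $\square$

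### A.6. Proof of Theorem 4

We first bound $|W|$ under (C3), with $\alpha$ fixed. Each of the following holds with probability tending to one, uniformly over $\mathcal B$.

(i) If $a>1$, then $W=\emptyset$. Indeed $EM\le s^{1-a^2+o(1)}\to0$.

(ii) If $\beta\ge0$ and $a>1/2$, then $|W|\le s^{1-(2a-1)^2+o(1)}$. A union bound gives $\min_{k\in A}z_k\ge(a-1)\sqrt{2\log s}$. Each $j\in W$ then has $z_j\le(1-a)\sqrt{2\log s}+r+2$. This has probability at most $s^{-(2a-1)^2+o(1)}$, and Markov's inequality applies.

(iii) If $1/\sqrt2<a<1$, then $|W|\le s^{1-(a-\sqrt{1-a^2})^2+o(1)}$. Here $M\le s^{1-a^2+o(1)}$, so each $j\in W$ has $|z_j|\le\{\sqrt{1-a^2}+o(1)\}\sqrt{2\log s}$. Markov's inequality again applies.

*Sufficiency.* Suppose $S$ attains a goal in the $\gamma$-experiment. Take $\gamma<\gamma'<1$, and run the procedure of Section 3 in the $\gamma'$-experiment. Use $1+\tau^2=\gamma'/\gamma$, and rescale the noise copies to have covariance $V/\gamma'$. By (C2), at least $\lfloor\gamma\nu\rfloor$ residual vectors remain for $S$ when $n$ is large. The perturbed estimate has covariance $V/\gamma$, so $\eta\to0$ in Theorem 2, with $K$ given by the goal.

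Theorem 2 and (i)–(iii) now apply with $a\sqrt{\gamma'}$ in place of $a$. By Theorem 1 the error rate is at most $\alpha$. This holds for every fixed $\alpha$, so it holds for a sequence $\alpha_n\to0$ that decreases slowly enough. Taking $\gamma'$ near one gives all the sufficiency statements and upper bounds.

*Necessity.* By definition, a goal attainable with error control is attainable, and $e_c\ge e_0$. In the $\gamma$-experiment, the pair in (C4) has strength $a\sqrt\gamma<a$. Theorem 3(a) rules out consistent selection for $a\le1$, and gives $e_c\ge1-(2a-1)_+^2$ in that range. For $a>1$ this last bound is trivial. Theorem 3(b) rules out missing $o(s)$ effects for $a\le1/2$. $\square$

### A.7. Proof of Theorem 5

(a) For each set $C$ of indices, let
$$f_C(x)=P\{S(Dx+\tau\xi)=C\},\qquad \mathcal D_C=\{x:f_C(x)\ge1-B^{-1/2}\}.$$
Since $\sum_Cf_C=1$, the probability that all runs agree on some $C$ with $z\notin\mathcal D_C$ is at most $(1-B^{-1/2})^{B-1}$.

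The function $\tau\Phi^{-1}(f_C)$ is at least $d$ on $\mathcal D_C$ and at most $-d$ on every other $\mathcal D_{C'}$. The regions are therefore at mutual distance at least $2d$ in $\|\cdot\|_R$. The Gaussian isoperimetric inequality (Borell (1975)) states that the $t$-neighborhood of a set of probability $\Phi(x)$ has probability at least $\Phi(x+t)$. Hence two sets at distance at least $2d$ cannot both have probability above $\Phi(-d)$.

Rank the regions by decreasing probability. The union of those of even rank is no more probable than the union of those of odd rank, so it has probability at most $\Phi(-d)$. The regions of rank $3,5,\ldots$ are together no more probable than those of even rank. Thus all regions but the first have total probability at most $2\Phi(-d)$.

The first region corresponds to a fixed set $C^*$. If $C^*$ contains a null index, reporting $C^*$ requires one fixed $t$ test to reject a true hypothesis. This has probability $\alpha$.

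(b) By a union bound, all runs return $A$ with probability tending to one. With probability tending to one, $\min_{j\in A}|z_j|\ge(a-1)\sqrt{2\log s}$. Chi-square tail bounds give
$$\max_{j\in A}B^{-1}\sum_h\xi_{hj}^2/\sigma_j^2=O_P(1+B^{-1}\log s)=o_P(\log s).$$
Thus $\min_{j\in A}|t_j|\to\infty$ in probability, while the critical value stays bounded. $\square$

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* **43**, 2055-2085.

Borell, C. (1975). The Brunn-Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207-216.

Cohen, J., Rosenfeld, E. and Kolter, Z. (2019). Certified adversarial robustness via randomized smoothing. *Proc. International Conference on Machine Learning*.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962-994.

Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

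Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *Proc. ACM Symposium on Theory of Computing*.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50**, 3091-3118.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605-2638.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686-1732.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. *Scand. J. Statist.* **6**, 65-70.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6**, 47-69.

Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electronic J. Statist.* **10**, 960-975.

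Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *Ann. Statist.* **40**, 73-103.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. Roy. Statist. Soc. Ser. B* **72**, 417-473.

Meinshausen, N., Maathuis, M. H. and Bühlmann, P. (2011). Asymptotic optimality of the Westfall-Young permutation procedure for multiple testing under dependence. *Ann. Statist.* **39**, 3369-3391.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *J. Roy. Statist. Soc. Ser. B* **84**, 1105-1128.

Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. *J. Comput. Graph. Statist.* **19**, 947-962.

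Sengupta, S. and Janson, L. (2024). The $\ell$-test: leveraging sparsity in the Gaussian linear model for improved inference. arXiv:2406.18390.

Sofer, T., Dicker, L. and Lin, X. (2014). Variable selection for high dimensional multivariate outcomes. *Statist. Sinica* **24**, 1633-1654.

Spielman, D. A. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* **190**, 83-91.

Thakurta, A. G. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *Proc. Conference on Learning Theory*.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* **37**, 2178-2201.

Westfall, P. H. and Young, S. S. (1993). *Resampling-Based Multiple Testing*. Wiley, New York.

Zhao, S., Witten, D. and Shojaie, A. (2021). In defense of the indefensible: a very naïve approach to high-dimensional inference. *Statist. Sci.* **36**, 562-577.
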